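\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{rmk}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\DF}{\Delta_{\mathcal F}}
\newcommand{\DR}{\Delta_{\mathcal R}}
\newcommand{\Dt}{\Delta_\theta}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of Delay-robustness of Extremum Seeking\\ for Nonlinear Static Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Zhu and Su gave linear matrix inequalities (LMIs) that certify regional practical stability of square-wave extremum seeking (ES) for non-quadratic static maps. In their setting the map obeys known bounds near its maximum, the measurement has a bounded bias, the delay is a known constant plus an uncertainty shorter than a fixed fraction of the dither period, and the estimate is held constant during start-up. We give a short proof of their theorem in the same setting, with the same LMIs and constants and a slightly smaller error bound. No Lyapunov--Krasovskii functional is needed. The moving average of the estimation error follows a delayed gradient flow up to one bounded error. Evaluating the matrix inequality at a single vector then shows that this average cannot reach the claimed bound.
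\end{abstract}

\section{Introduction}

Extremum seeking (ES) locates the optimum of a map from measurements of its value alone, and its stability theory rests on averaging \cite{KW}. A delay in the loop can be compensated by a predictor \cite{OKT}. If it is left uncompensated, one needs to know how much delay a given tuning tolerates. The time-delay approach to averaging \cite{FZ,ZF} makes such estimates explicit, and it has been pursued along two lines:
\begin{itemize}
\item The first line uses Lyapunov analysis and linear matrix inequalities (LMIs). It covers non-quadratic maps without delay \cite{PZFW} and with constant delay \cite{LFSZ}. Li, Zhu and Su \cite{LZS} reached $n$ inputs, a time-varying delay uncertainty and a measurement bias.
\item The second line uses the variation of constants formula. It gives simpler arguments, without delay \cite{YF1} and with large delays \cite{YF2}, but it relies on a quadratic map, whose averaged system is linear. The recent discrete-time result \cite{JFY} for unknown large delays also concerns quadratic maps.
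\end{itemize}

This paper gives a simpler proof of the main result of the first line, Theorem~2 of \cite{LZS}. The only earlier proof known to us is the one in \cite{LZS}. It passes to a neutral system with two double-integral terms, changes variables, and bounds five disturbances separately. It then differentiates a three-term Lyapunov--Krasovskii functional, applies Jensen's inequality and the S-procedure, and estimates the initial value of the functional. We replace this by one estimate for a moving average, one evaluation of the LMI, and a first-contact argument. No result of \cite{LZS} is used.

The controller, the Taylor splitting, the constants and the LMIs are those of \cite{LZS}, and the assumptions go back to \cite{PZFW}. The moving average is the classical local average \cite{SVM}; after an integration by parts it is also the variable $z$ of Yang and Fridman \cite{YF1}. The first-contact argument is of the kind due to Razumikhin and Halanay \cite{Hal,Fri}. Our contribution is to combine these tools so that the stated LMIs give the stated bound directly. We also justify a step for which \cite{LZS} uses a Lipschitz bound that its assumptions do not contain (Remark~\ref{r:lip}).

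\textbf{Notation}: The symbol $|\cdot|$ stands for the Euclidean norm and the matrix norm it induces. Gradients are columns. An entry $*$ is determined by symmetry, and $X<0$ means negative definiteness. Solutions are locally absolutely continuous, and differential equations hold almost everywhere.

\section{Extremum Seeking with a Scalar Input}

We first describe the loop for one input, where the mechanism is easiest to see. A static map $q$ with maximizer $\theta^*$ is measured with a total delay $h$ and a bias $\nu$. Both are measurable functions, and
\[
h(t)=D+d(t),\qquad 0\le d(t)\le\bar d,\qquad |\nu(t)|\le\nu^*,\qquad \bar h:=D+\bar d .
\]
With gain $k>0$ and dither amplitude $a>0$, the controller of \cite{LZS} is
\begin{equation}\label{loop}
\begin{aligned}
\theta(t)&=\hat\theta(t)+aS_0(t),\\
\dot{\hat\theta}(t)&=\frac{2k}{a}\,\chi(t-D)\,S_0(t-D)\,\big[q\big(\theta(t-h(t))\big)+\nu(t)\big],\qquad t\ge\bar h .
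\end{aligned}
\end{equation}
As in \cite[Section~2]{LZS}, the update starts at time $\bar h$. Thus the error $x:=\hat\theta-\theta^*$, written $\tilde\theta$ there, satisfies
\begin{equation}\label{init}
x(t)=x(\bar h)\quad(0\le t\le\bar h),\qquad |x(\bar h)|\le\sigma_0 .
\end{equation}

The signals $S_0$ and $\chi$ have period $\varepsilon$. For one input, $S_0$ is $1$ on the first half of the period and $-1$ on the second. The gate $\chi$ is $1$ on the second and fourth quarters and $0$ elsewhere. If $4\bar d<\varepsilon$, the extra delay $d(t)$ cannot change the value of the dither while the gate is open. For constant $\hat\theta$ and $\nu=0$, the mean of the update over a period is therefore the central difference $k[q(\hat\theta+a)-q(\hat\theta-a)]/(2a)$. This suggests studying the mean of $x$ over one period, which we now do in every dimension. The scalar result \cite[Theorem~1]{LZS} is the case $n=1$ of Theorem~\ref{main} below.

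\section{Extremum Seeking with a Vector Input}

Let $\theta\in\mathbb R^n$, and put $f(y)=q(\theta^*+y)$, $g=\nabla f$ and $B=\{y:|y|<\sigma\}$.

\begin{assump}\label{A1}
The function $f$ is $C^2$ on $(-\sigma-a,\sigma+a)^n$, with $g(0)=0$ and $H:=\nabla^2f(0)<0$. For some $\mu>0$, we have $y\T g(y)\le-\mu|y|^2$ on $(-\sigma,\sigma)^n$.
\end{assump}

\begin{assump}\label{A2}
There are $q_0,q_1,q_2,L_1,L_2>0$ such that, for $y\in(-\sigma,\sigma)^n$ and $\xi\in[-1,1]^n$,
\begin{gather*}
|f(y)|\le q_0,\qquad |g(y)|\le q_1,\qquad |\nabla^2f(y)|\le q_2,\\
|g(y)|\le L_1|y|,\qquad |\nabla^2f(y+a\xi)-H|\le L_2|y+a\xi| .
\end{gather*}
\end{assump}

These follow by continuity from Assumptions 3--4 of \cite{LZS}, and they remain true when $a$ is decreased. They imply $\mu\le L_1$ and $\mu\le q_2$.

The loop is again \eqref{loop}--\eqref{init}. Each period is cut into $2^n$ equal half-open cells. The $j$th component of $S_0(t)$ is $(-1)^{\lfloor 2^jt/\varepsilon\rfloor}$, so $S_0$ takes each value in $\{\pm1\}^n$ on exactly one cell per period. The gate $\chi$ is the indicator of the second halves of the cells. The components of $S_0$ and $\chi S_0$ are the signals $\mathrm{sq}_j$ and $\mathrm{dsq}_j$ of \cite{LZS}. Given $\varepsilon^*,\bar d^*>0$, we consider
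\begin{equation}\label{range}
0\le\bar d\le\bar d^*,\qquad 2^{n+1}\bar d<\varepsilon\le\varepsilon^* .
\end{equation}

With $\ell=\varepsilon^*+2\bar d^*$, the constants of \cite{LZS} are
\begin{gather*}
\DF=\tfrac{2\sqrt n}{a}q_0+2nq_1+an^{3/2}q_2,\qquad \DR=n^{3/2}L_2(\sigma+a\sqrt n),\\
\Dt=k\big(\DF+a\DR+\tfrac{2\sqrt n}{a}\nu^*\big),\qquad \varkappa=\sigma_0+\Dt\varepsilon^*+\tfrac12k\DF\varepsilon^* .
\end{gather*}
We collect its five disturbance bounds and their weights in the vectors
\[
\omega=\big(\tfrac12kq_2\DF\varepsilon^*,\ \tfrac12\sqrt n\,q_1\Dt\ell,\ \tfrac12nq_2\Dt\ell,\ \DR,\ \tfrac{2\sqrt n}{a}\nu^*\big)\T,\qquad
v=\big(1,\tfrac2a,2,a,1\big)\T ,
\]
and we set
\[
w=k\,v\T\omega,\qquad \Delta_z=kq_1+w-k\omega_1,\qquad c=\tfrac12\Dt\varepsilon,\qquad t_0=\bar h+\varepsilon .
\]
Since $\mu\le q_2$ and $\varepsilon\le\ell$,
\begin{equation}\label{slack}
k\mu c\le k\omega_3\le w/2 .
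\end{equation}
Finally, define the moving average
\[
z(t)=\frac1\varepsilon\int_{t-\varepsilon}^{t}x(\tau)\,d\tau\quad(t\ge t_0),\qquad z(t)=z(t_0)\quad(t<t_0).
\]

\begin{lemma}\label{avg}
Under Assumptions \ref{A1}--\ref{A2} and \eqref{range}, let $x$ solve \eqref{loop}--\eqref{init} and stay in $B$ on $[0,T)$. Then $|\dot x|<\Dt$ almost everywhere on $[0,T)$. If $T>t_0$, then $z$ stays in $B$, is $C^1$ on $[t_0,T)$, and satisfies
\begin{equation}\label{zeq}
|x(t)-z(t)|\le c\quad(0\le t<T),\qquad \big|\dot z(t)-kg(z(t-D))\big|\le\frac w2\quad(t_0\le t<T).
\end{equation}
\end{lemma}

\begin{proof}
For $y\in B$ and $s\in\{\pm1\}^n$, let $p(y,s)=f(y)+as\T g(y)+\frac{a^2}{2}s\T Hs$. Assumption~\ref{A2} and Taylor's formula give
\[
|p(y,s)|\le\frac{a\DF}{2\sqrt n},\qquad |\nabla_yp(y,s)|\le q_1+a\sqrt n\,q_2,\qquad |f(y+as)-p(y,s)|<\frac{a^2\DR}{2\sqrt n}.
\]
Write $\chi=\chi(\tau-D)$ and $s=S_0(\tau-D)$. If $\chi=1$, then $\tau-D$ and $\tau-h(\tau)$ lie in the same cell by \eqref{range}. Hence, for $\tau\ge\bar h$,
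\begin{equation}\label{xeq}
\dot x(\tau)=\frac{2k}{a}\,\chi s\,\big[p\big(x(\tau-h(\tau)),s\big)+r(\tau)\big],\qquad |r|<\frac{a^2\DR}{2\sqrt n}+\nu^* .
\end{equation}
This gives $|\dot x|<\Dt$.

Let $T>t_0$. A value of $x$ on the averaging window differs from the average by at most $\Dt\varepsilon/2=c$. By \eqref{init}, every value taken before $t_0$ is taken on the first window $[\bar h,t_0]$. This proves the first part of \eqref{zeq}, and also
\begin{equation}\label{window}
|x(\tau)-z(t)|\le c+\Dt\bar d\le\tfrac12\Dt\ell\qquad\text{if } \tau\ge0,\quad t-\varepsilon-\bar d\le\tau\le t<T .
\end{equation}
Moreover, $z(t)\in B$ by convexity.

For $t\ge t_0$, the derivative $\dot z(t)=[x(t)-x(t-\varepsilon)]/\varepsilon$ is continuous, and it is the mean of \eqref{xeq} over $[t-\varepsilon,t]$. Put $y=z(t-D)$. If the bracket in \eqref{xeq} is replaced by $p(y,s)$, this mean becomes
\[
\frac{k}{2^na}\sum_{s\in\{\pm1\}^n}s\,p(y,s)=kg(y),
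\]
because the part of $p$ that is even in $s$ cancels and $\sum_s ss\T=2^nI$. By \eqref{window} at time $t-D$, we have $|x(\tau-h(\tau))-y|\le\Dt\ell/2$ for $\tau\in[t-\varepsilon,t]$. Since $\chi$ has mean $1/2$, the replacement changes the mean by at most
\[
\frac{k\sqrt n}{a}\Big[(q_1+a\sqrt n\,q_2)\frac{\Dt\ell}{2}+\frac{a^2\DR}{2\sqrt n}+\nu^*\Big]=\frac k2\sum_{i=2}^5v_i\omega_i\le\frac w2 .\qedhere
\]
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem~2]{LZS}}]\label{main}
Let Assumptions \ref{A1}--\ref{A2} hold, with $D,\nu^*\ge0$, $0<\sigma_0<\sigma$ and $k,a,\delta,\varepsilon^*,\bar d^*>0$. For scalars $P\ge1$ and $Q,R,\lambda_1,\dots,\lambda_5,\gamma>0$, put
\begin{gather*}
\Lambda=\diag\Big(\frac{\lambda_2}{\varepsilon^*},\frac{\lambda_3}{\ell},\frac{\lambda_4}{\ell},\lambda_5a,\gamma\Big),\qquad \varpi=\omega\T\Lambda\omega,\\
\Omega_1=\frac{\varpi}{2\delta},\qquad \Omega_2=(P+QD)\varkappa^2+RD^3\Delta_z^2,\\
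\Omega_0=\begin{bmatrix}
Q-2(k\mu-\delta)P&0&kL_1P&0&kPv\T&0\\
*&\lambda_1L_1^2-Qe^{-2\delta D}&0&0&0&0\\
*&*&-Re^{-2\delta D}&0&0&0\\
*&*&*&-\lambda_1&0&kDR\\
*&*&*&*&-\Lambda&kDRv\\
*&*&*&*&*&-R
\end{bmatrix},
\end{gather*}
and suppose that
\begin{equation}\label{lmi}
\Omega_0<0,\qquad \max\{\Omega_1,\Omega_2\}<\big(\sigma-\tfrac12k\DF\varepsilon^*\big)^2 .
\end{equation}
Then, for all $\bar d,\varepsilon$ in \eqref{range}, the solution of \eqref{loop}--\eqref{init} exists for all $t\ge0$ and satisfies
\begin{align}
|x(t)|&<|x(\bar h)|+\Dt(t-\bar h)<\sigma,&&\bar h<t\le t_0,\label{first}\\
|x(t)|&<b(t):=\Big[\Omega_2e^{-2\delta(t-t_0)}+\big(1-e^{-2\delta(t-t_0)}\big)\Omega_1\Big]^{1/2}<\sigma-\tfrac12k\DF\varepsilon,&&t\ge t_0.\label{second}
\end{align}
In particular, $x$ is attracted at the exponential rate $\delta$ to $\Theta=\{y:|y|<\sqrt{\Omega_1}+\frac12k\DF\varepsilon\}$.

Moreover, fix $D$, $\sigma_0$, $\sigma$, the bounds on $f$, and $\beta\in(0,1)$, and take $\delta=\beta k\mu$. Then \eqref{lmi} is feasible whenever $k$, $a$, $\ell/a^2$ and $\nu^*/a$ are sufficiently small, with $\sqrt{\Omega_1}=O(a+k\ell/a^2+\nu^*/a)$.
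\end{theorem}
\noindent\textit{Proof}: See the Appendix.

\begin{rmk}
Conditions \eqref{lmi} are the LMIs of \cite{LZS} in block form. The bound stated there is $|x|<b+\frac12k\DF\varepsilon<\sigma$, which follows from \eqref{second}. The feasibility regime includes the one used there, namely $a=\ell^{1/3}$ with $\ell$, $k$ and then $\nu^*$ small. At $t=\bar h$, the first inequality of \eqref{first} is an equality. The stability proof uses only $\Omega_2\ge\varkappa^2$, so $\Delta_z$ may equally be evaluated at $(\varepsilon,\bar d)$.
\end{rmk}

\begin{rmk}\label{r:lip}
Formula (a.2) of \cite{LZS} bounds $|g(z(t-D))-g(z(t))|$ by $L_1|z(t-D)-z(t)|$, although only $|g(y)|\le L_1|y|$ is assumed. In the scalar example of that paper, $L_1=3.73$ while the Lipschitz constant of $g$ is $5.4$. Inequality \eqref{secant} below gives what is needed from the assumptions as stated.
\end{rmk}

\begin{rmk}
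The start-up rule \eqref{init} is spelled out in the scalar section of \cite{LZS}, and we read its vector theorem with the same rule. A bound on the history alone would not suffice. Take $f(y)=-y^2/2$, $\sigma=2$, $\mu=\sigma_0=D=1$, $\bar d=\nu^*=0$, $\beta=1/2$ and $1/(2\varepsilon)\in\mathbb N$. Let the history equal $-1$ on $[0,\frac12]$ and then rise linearly to $x(1)=1$. Then $x(\frac32)=1+k/2$. With the choices in Step~4 of the Appendix, however, $b+\frac12k\DF\varepsilon\le1+k/4+o(k)$ as $k,a,\ell/a^2\to0$.
\end{rmk}

The proof also gives a test with no decision variables.

\begin{corollary}\label{cor}
Let Assumptions \ref{A1}--\ref{A2} and \eqref{range} hold, and let $\delta>0$. Suppose that
\[
\alpha:=k\mu-k^2L_1^2De^{2\delta D}\ge\delta,\qquad \rho:=\frac{(1+kL_1De^{\delta D})\,w}{\alpha}<\sigma,\qquad \sigma_0+\Dt\varepsilon^*<\sigma .
\]
Then the solution of \eqref{loop}--\eqref{init} stays in $B$, and $\limsup_{t\to\infty}|x(t)|\le\rho$. These three conditions hold whenever \eqref{lmi} does, and then $\rho<\sqrt{\Omega_1}$.
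\end{corollary}
\noindent\textit{Proof}: See the Appendix.

\section{Examples}

We evaluate Corollary~\ref{cor} on the data of \cite[Section~4]{LZS}, with $\varepsilon^*=\varepsilon$ and $\bar d^*=\bar d$.

\subsection{Scalar Input}
For $q(\theta)=\theta^3/3-\theta$ and $\theta^*=-1$, the data are
\begin{gather*}
(\sigma_0,\sigma,\mu,q_0,q_1,q_2,L_1,L_2)=(1.6,\,1.7,\,0.3,\,3.861,\,6.29,\,5.4,\,3.73,\,2),\\
(k,\delta,a,D,\varepsilon,\bar d,\nu^*)=(0.002,\,0.0003,\,0.04,\,1,\,0.0005,\,0.0001,\,0.0002).
\end{gather*}
The three conditions hold, with $w/k\approx0.1967$, $\alpha/k\approx0.2722$ and $\rho\approx0.728$. The ultimate bound reported from the LMIs is $0.732$.

\subsection{Vector Input}
For $q(\theta)=-|\theta|^2/2-|\theta|^4/24$ on $\mathbb R^2$, the data are
\begin{gather*}
(\sigma_0,\sigma,\mu,q_0,q_1,q_2,L_1,L_2)=(0.9,\,1,\,1,\,1.1668,\,1.8857,\,2,\,1.4033,\,0.7778),\\
(k,\delta,a,D,\varepsilon,\bar d,\nu^*)=(0.004,\,0.002,\,0.06,\,8,\,0.01,\,0.001,\,0.001).
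\end{gather*}
The conditions again hold, with $w/k\approx0.3395$, $\alpha/k\approx0.9349$ and $\rho\approx0.380$. The reported bound is $0.382$.

\section{Conclusion}

The delay-robustness theorem of \cite{LZS} follows from a moving-average estimate and a scalar comparison. The matrix inequality enters only through its values on one explicit family of vectors. Under the same assumptions, three scalar inequalities already guarantee practical stability.

\appendix
\section*{Appendix. Proofs of Theorem \ref{main} and Corollary \ref{cor}}
\setcounter{equation}{0}
\renewcommand\theequation{a.\arabic{equation}}

\textit{Step 1: the bound $b$.} Put $E=e^{\delta D}$. For a number $b>0$, let $u=kL_1Eb+w$ and
\[
\eta=\big(b,\ Eb,\ DEu,\ L_1Eb,\ \omega\T,\ Du\big)\T .
\]
In $\eta\T\Omega_0\eta$, the terms in $Q$ are $Qb^2-Qb^2$. The terms in $\lambda_1$ are $\lambda_1L_1^2E^2b^2-\lambda_1L_1^2E^2b^2$. The terms in $R$ are $RD^2(-u^2+2u^2-u^2)$. All three groups vanish, which leaves
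\[
0>\eta\T\Omega_0\eta=2Pb\,\big[-(k\mu-\delta)b+kL_1DEu+w\big]-\varpi .
\]
Since $P\ge1$ and $\varpi>0$,
\begin{equation}\label{test}
-k\mu b+kL_1DEu+w<\frac{\varpi}{2b}-\delta b\qquad\text{for every } b>0 .
\end{equation}

The function $b(t)$ in \eqref{second} solves $\dot b=\varpi/(2b)-\delta b$, and $b^2$ lies between $\Omega_1$ and $\Omega_2$. Also $\frac12k\DF\varepsilon^*<\varkappa\le\sqrt{\Omega_2}<|\sigma-\frac12k\DF\varepsilon^*|$, which forces $\sigma>\frac12k\DF\varepsilon^*$. Hence \eqref{lmi} gives the last inequality of \eqref{second}. Extend $b$ by $b(t)=b(t_0)$ for $t<t_0$. Then
\begin{gather}
e^{\delta t}b(t)\ \text{is nondecreasing},\qquad \sigma_0+2c<b(t_0),\qquad \sup b<\sigma,\label{b1}\\
\dot b>-k\mu b+kL_1DEu+w\quad(t\ge t_0),\qquad\text{where } u=kL_1Eb+w.\label{b2}
\end{gather}

\medskip\noindent
\textit{Step 2: the delayed gradient.} For all $y,z\in B$,
\begin{equation}\label{secant}
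z\T g(y)\le-\mu|z|^2+L_1|z|\,|z-y| .
\end{equation}
For $y=0$ this holds because $\mu\le L_1$. Otherwise put $m=|z|/|y|$. Expanding the squares gives $|z-m^2y|=m|z-y|$, the classical distance formula for inversion in a sphere. Therefore
\[
z\T g(y)=m^2y\T g(y)+(z-m^2y)\T g(y)\le-\mu m^2|y|^2+m|z-y|\,L_1|y|,
\]
which is \eqref{secant}.

\medskip\noindent
\textit{Step 3: first contact.} Let $[0,T)$ be the maximal interval on which the solution exists and lies in $B$. The right-hand side of \eqref{loop} is measurable in time, and bounded and locally Lipschitz in the delayed state on $B$. Thus $T>\bar h$, and $T$ is finite only if $\sup_{[0,T)}|x|=\sigma$. The bound $|\dot x|<\Dt$ of Lemma~\ref{avg} and $\sigma_0+\Dt\varepsilon=\sigma_0+2c<\sigma$ give $T>t_0$ and \eqref{first}.

We claim that
\begin{equation}\label{claim}
|z|+c<b\qquad\text{on }[0,T).
\end{equation}
On $[0,t_0]$ this follows from $|z|=|z(0)|\le\sigma_0+c$ and \eqref{b1}. Suppose that $t>t_0$ is the first time of equality, and write $z,b,u$ for the values at $t$. If $z=0$, then $b=c$, and $\dot b>w-k\mu c>0$ by \eqref{b2} and \eqref{slack}. Then $b<c$ just before $t$, which is impossible. So $z\ne0$.

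Let $\tau\in[t-D,t]$. If $\tau<t_0$, then $\dot z(\tau)=0$. If $\tau\ge t_0$, then $|z(\tau-D)|\le b(\tau-D)\le E^2b$ by \eqref{b1}, so \eqref{zeq} gives $|\dot z(\tau)|\le kL_1E^2b+w/2\le Eu$. Consequently $|z-z(t-D)|\le DEu$. We now use \eqref{zeq} and \eqref{secant} with $|z|=b-c$, then \eqref{slack}, and then \eqref{b2}:
\[
\frac{d|z|}{dt}=\frac{z\T\dot z}{|z|}\le-k\mu(b-c)+kL_1DEu+\frac w2\le-k\mu b+kL_1DEu+w<\dot b .
\]
Thus $|z|+c>b$ just before $t$, a contradiction. This proves \eqref{claim}.

By \eqref{zeq} and \eqref{claim}, $|x|<b\le\sup b<\sigma$ on $[0,T)$. Hence $T=\infty$ and \eqref{second} holds. Attraction to $\Theta$ follows from $b(t)\le\sqrt{\Omega_1}+\sqrt{\Omega_2}\,e^{-\delta(t-t_0)}$.

\medskip\noindent
\textit{Step 4: feasibility.} Put $\kappa=(1-\beta)\mu$ and choose
\[
P=1,\qquad Q=k\kappa,\qquad \lambda_1=\frac{k\kappa}{2L_1^2},\qquad R=\frac{3kL_1^2}{\kappa},\qquad \Lambda=\frac{15k}{\kappa}\diag(v_1^2,\dots,v_5^2).
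\]
Divide row and column $4+i$ of $\Omega_0$ by $v_i$ for $i=1,\dots,5$, and divide the whole matrix by $k$. The result does not depend on $a,\varepsilon^*,\bar d^*,\nu^*$. As $k\to0$, it tends to a matrix with diagonal
\[
\Big(-\kappa,\ -\frac\kappa2,\ -\frac{3L_1^2}{\kappa},\ -\frac{\kappa}{2L_1^2},\ -\frac{15}{\kappa},\dots,-\frac{15}{\kappa},\ -\frac{3L_1^2}{\kappa}\Big).
\]
Its only nonzero entries above the diagonal are $L_1$ in position $(1,3)$ and $1$ in positions $(1,5),\dots,(1,9)$. It is negative definite, because the Schur complement at the first entry is $-\kappa+\kappa/3+\kappa/3<0$. So $\Omega_0<0$ for all small $k$.

As $k,a,\ell/a^2,\nu^*/a\to0$, we have $\DF=O(1/a)$, $\Dt=O(k/a)$ and $v\T\omega=O(a+k\ell/a^2+\nu^*/a)$. Hence $\varkappa=\sigma_0+o(k)$, $\Delta_z=O(k)$ and
\[
\Omega_1\le\frac{15\,(v\T\omega)^2}{2\beta\mu\kappa}\to0,\qquad \Omega_2\to\sigma_0^2<\sigma^2,\qquad k\DF\varepsilon^*\to0 .
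\]
Thus \eqref{lmi} holds, and Theorem~\ref{main} is proved.\qed

\medskip\noindent
\textit{Proof of Corollary \ref{cor}.} Step~3 uses only \eqref{b1} and \eqref{b2}, and \eqref{b2} reads $\dot b>-\alpha(b-\rho)$. Choose $\rho<\rho'\le b_0<\sigma$ with $b_0>\sigma_0+\Dt\varepsilon^*$. Since $\alpha\ge\delta$, both properties hold for $b(t)=\rho'+(b_0-\rho')e^{-\delta(t-t_0)}$, extended by $b_0$ before $t_0$. Hence $|x|<b$, and we let $\rho'\downarrow\rho$.

If \eqref{lmi} holds, the left side of \eqref{test} is $-\alpha b+(1+kL_1DE)w$. Letting $b\to\infty$ gives $\alpha\ge\delta$, and taking $b=\sqrt{\Omega_1}$ gives $\rho<\sqrt{\Omega_1}<\sigma$. Finally, $\sigma_0+\Dt\varepsilon^*<\varkappa<\sigma$.\qed

\end{document}
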